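# On the Cost of Front Propagation in Newton's Method for Some Degenerate Mildly Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Consider the system

$$F(u):=\beta(u)+Au=r,\tag{1}$$

where $A$ is an $N\times N$ M-matrix and $\beta$ acts componentwise, the model case being $\beta_i(t)=t^{1/m}$ with $m>1$. An implicit time step for the porous medium equation has this form. Since $F$ is concave, Newton's method converges monotonically [10]. So do the Jacobi-Newton method [1] and, by a result of Brenner [2], the methods preconditioned by a nonlinear multi-splitting, including RASPEN [6].

When a front invades a nearly dry medium, most of the iterations of Newton and Jacobi-Newton are spent on a plateau. Brenner [2] writes its length as $\sigma N_f$, where $N_f$ counts the cells crossed by the front. His experiments give about one iteration per cell for Jacobi-Newton. For the standard method, referring to [1, 3], he notes that the exponent and the initial data can make $\sigma$ arbitrarily large. We ask what $\sigma$ actually is, and hence how much Jacobi preconditioning saves.

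Set $\theta=1-1/m$, and let $\sigma_*$ be the unique positive root of

$$\frac{(1+\sigma_*)^{1+1/\sigma_*}}{\sigma_*}=\frac{m}{m-1}.\tag{2}$$

One has $\sigma_*\approx3.40$ for $m=2$, $\sigma_*\approx45.9$ for $m=10$, and $\sigma_*\sim m\log m$ as $m\to\infty$. We prove the following.

- Under the assumptions (A₁)–(A₃) below, Newton's method needs at most $\sigma_*$ iterations per wet cell, whatever the entries of $A$. The smallness of the initial guess contributes only an additive, doubly logarithmic term (Theorem 1).
- For the one-dimensional test case of [2], with an interior front and initial data $h^a$, $a>2m/(m-1)$, the cost per cell has a limit as the mesh size $h$ tends to zero. It is the inverse front speed of an explicit piecewise linear recursion. The cost of Jacobi-Newton tends to $1$ if $m>2$ and $a>3m/(m-2)$ (Theorem 3).
- As $a\to\infty$, Newton's limiting cost tends to $\sigma_*$, with an explicit correction of order $1/\log^2a$ (Theorem 2). The constant $\sigma_*$ is therefore optimal.

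To our knowledge, the cost per cell has not been determined before. The convergence theorem of [2] gives no rate, and that of [3] is local. Global iteration counts are known for certain piecewise linear systems [4] and, in terms of the size of the data, for monotone polynomial systems [8, 12]. Neither class contains (1) with a fractional power. The growth of active set iteration counts under mesh refinement is studied in [11].

Our recursion behaves like a Fisher-KPP equation with a cut-off. For that equation the $1/\log^2$ law was found by Brunet and Derrida [5] and proved in [7]. We borrow the sine-shaped profile of [5] and the comparison approach to order-preserving recursions of [13].

Throughout, $m>1$ is fixed, and we assume the following.

(A₁) Each $\beta_i$ is continuous and concave on $[0,\infty)$, is positive and $C^1$ on $(0,\infty)$, and satisfies $\beta_i(\lambda t)\le\lambda^{1/m}\beta_i(t)$ for $0\le\lambda\le1$.

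(A₂) The matrix $A$ has nonpositive off-diagonal entries and nonnegative row sums.

(A₃) We have $r\ge0$, and the initial guess $u^0$ is a positive *subsolution*, that is, $u^0>0$ and $F(u^0)\le r$.

Assumption (A₁) allows positive combinations of powers with exponents in $[1/m,1]$, which may vary from cell to cell. It implies $\beta_i(0)=0$, $\beta_i'>0$ and $\beta_i(\infty)=\infty$. Any nonsingular or irreducible M-matrix satisfies (A₂) after a diagonal scaling of the unknowns.

We recall some standard facts [10]. By (A₂), $(Aw)_i\ge0$ whenever $w$ has a nonnegative maximum at $i$. Hence $F(v)\le F(w)$ implies $v\le w$. Large constant vectors are supersolutions, and (1) has a unique solution $u^*\ge u^0$. The Newton map

$$\mathcal N(u)=u-F'(u)^{-1}(F(u)-r)$$

sends a positive subsolution $u$ to a subsolution, with $u\le\mathcal N(u)\le u^*$.

Section 2 contains the general estimate. Section 3 studies the recursion, and Section 4 applies it to the test case.

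## 2 Global convergence estimate

We bound the iterates from below by comparing Newton's step with a secant (Kačanov) step.

**Lemma 1** *Let $u$ be a positive subsolution and $w\in\mathbb R^N$. Suppose that for every $i$ with $w_i>0$ there is $z_i\in(0,u_i]$ such that*

$$\frac{\beta_i(z_i)}{z_i}\,w_i\le(r-Aw)_i.\tag{3}$$

*Then $w\le\mathcal N(u)$.*

*Proof* Otherwise $d=w-\mathcal N(u)$ has a positive maximum at some $i$, and $(F'(u)d)_i>0$. Since $w_i>u_i$, concavity and $\beta_i(0)=0$ give

$$\beta_i(u_i)+\beta_i'(u_i)(w_i-u_i)\le\frac{\beta_i(u_i)}{u_i}w_i\le\frac{\beta_i(z_i)}{z_i}w_i\le(r-Aw)_i.$$

This says that $(F'(u)d)_i\le0$, a contradiction. □

Our barriers are obtained by cutting $u^*$ into horizontal slices and damping each slice separately.

**Proposition 1** *Let $t_0>\dots>t_k\ge0$, with $k\ge1$, and set $U_j=(u^*-t_j)_+$. Assume that*

$$(AU_{j-1})_i\le(Au^*)_i\quad\text{whenever }t_j<u_i^*<t_{j-1},\tag{4}$$

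*and that $u^0\ge U_0+e^{-L}\min(u^*,t_0)$ for some $L\ge0$. Then Newton's iterates satisfy*

$$u^n\ge U_0+\exp\left(-L(1+\sigma_*)^{k-n/\sigma_*}\right)(U_k-U_0),\qquad n\ge0.\tag{5}$$

*Proof* Set $Y_0^n=0$ and $Y_j^n=L\theta^n\binom{n+j-1}{n}$ for $1\le j\le k$. These numbers are nondecreasing in $j$, and Pascal's rule gives

$$Y_j^{n+1}=Y_{j-1}^{n+1}+\theta Y_j^n.\tag{6}$$

With $\alpha_j^n=\exp(-Y_j^n)$ and $\alpha_{k+1}^n=0$, define

$$w^n=U_0+\sum_{j=1}^k\alpha_j^n(U_j-U_{j-1})=\sum_{j=0}^k(\alpha_j^n-\alpha_{j+1}^n)U_j.$$

The last sum is a convex combination. We prove by induction that $w^n\le u^n$, the case $n=0$ being given. It suffices to check (3) for $w=w^{n+1}$ and $z_i=w_i^n$, at every $i$ with $u_i^*>t_k$. Fix such an $i$, and let $l\ge1$ be the smallest index with $u_i^*>t_l$.

If $u_i^*\ge t_j$, then $u^*-U_j=\min(u^*,t_j)$ has its maximum at $i$, so $(AU_j)_i\le(Au^*)_i$. This is the discrete Kato inequality. Together with (4), it gives $(r-AU_j)_i\ge\beta_i(u_i^*)$ for all $j\ge l-1$. For $j<l-1$ we have $(U_j)_i=0$, whence $(r-AU_j)_i\ge0$. Therefore

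$$(r-Aw^{n+1})_i\ge\alpha_{l-1}^{n+1}\beta_i(u_i^*).\tag{7}$$

Next, let $\pi_0=(U_0)_i/u_i^*$ and $\pi_j=(U_j-U_{j-1})_i/u_i^*$. These weights are nonnegative, with sum at most one. If $\pi_j>0$, then either $j\ge l$, or $j=0$ and $l=1$. In both cases $\alpha_j^{n+1}\le\alpha_{l-1}^{n+1}(\alpha_j^n)^\theta$, by (6) in the first and trivially in the second. Put $\lambda=w_i^n/u_i^*=\sum_j\pi_j\alpha_j^n\in(0,1]$. Jensen's inequality yields

$$w_i^{n+1}/u_i^*\le\alpha_{l-1}^{n+1}\sum_j\pi_j(\alpha_j^n)^\theta\le\alpha_{l-1}^{n+1}\lambda^\theta.$$

By (A₁), $\beta_i(z_i)/z_i\le\lambda^{-\theta}\beta_i(u_i^*)/u_i^*$. Multiplying these two bounds and using (7), we obtain (3).

It remains to estimate $Y_k^n$. The binomial series gives $\binom{n+k-1}{n}x^n\le(1-x)^{-k}$ for $0<x<1$. For $x=\sigma_*/(1+\sigma_*)$, equation (2) reads $\theta/x=(1+\sigma_*)^{-1/\sigma_*}$. Hence $Y_k^n\le L(1+\sigma_*)^{k-n/\sigma_*}$. □

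**Theorem 1 (Global iteration bound)** *Assume (A₁)–(A₃), and let $0\le\eta<\|u^*\|_\infty$. Let $k$ be the number of distinct values larger than $\eta$ among the components of $u^*$, and let $L=\max_i\log(u_i^*/u_i^0)$. Then Newton's iterates satisfy*

$$\exp\left(-L(1+\sigma_*)^{k-n/\sigma_*}\right)(u^*-\eta)_+\le u^n\le u^*.$$

*In particular, if $\eta,L>0$, then $\|u^*-u^n\|_\infty\le2\eta$ as soon as*

$$n\ge\sigma_*k+\frac{\sigma_*}{\log(1+\sigma_*)}\log\frac{L\|u^*\|_\infty}{\eta}.\tag{8}$$

*Proof* Apply Proposition 1, taking those $k$ values as $t_0,\dots,t_{k-1}$, and $t_k=\eta$. Then $U_0=0$ and (4) is void. The last assertion follows from $1-e^{-x}\le x$. □

With $\eta=0$, the theorem bounds the relative error of every component in terms of $m$, $N$ and $L$ only.

*Remark 1* In several space dimensions, fewer levels may suffice. Suppose that for some $\Delta>0$,

$$\sum_{j\ne i}|A_{ij}|(u_j^*-u_i^*-\Delta)_+\ge\beta_i(u_i^*)-r_i\quad\text{whenever }\eta<u_i^*<\|u^*\|_\infty.$$

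Then levels with spacing at most $\Delta$ satisfy (4), so $k$ can be replaced by $\lceil\|u^*\|_\infty/\Delta\rceil$.

The estimates carry over to the preconditioned methods of [2]. Let $A=P_l-Q_l$ be finitely many splittings, where $Q_l\ge0$ and $P_l$ has nonpositive off-diagonal entries. Let $E_l\ge0$ be diagonal with $\sum_lE_l=I$, and put $M_l(u)=\beta(u)+P_lu$. The preconditioned method is Newton's method for

$$\mathcal F(u):=u-\sum_lE_lM_l^{-1}(Q_lu+r)=0.$$

The following comparison is analogous to the one for Brown's method in [9].

**Proposition 2** *Let $u^n$ be the preconditioned iterates and $v^n$ the standard ones, both started from $u^0$. Then $v^n\le u^n\le u^*$. Thus Proposition 1 and Theorem 1 hold for the preconditioned method.*

*Proof* Replace each $\beta_i$ by its tangent to the left of $u_i^0$. By [2, Proposition 2], $\mathcal F$ is concave and $\mathcal F'$ has a nonnegative inverse. As $\mathcal F(u^0)\le0$, we get $u^n\le u^{n+1}\le u^*$. All the local solutions are then at least $u^0$, so the replacement has no effect.

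Suppose $v^n\le u^n$. Then $\widetilde u_l=M_l^{-1}(Q_lu^n+r)\ge v^n$, and $u^{n+1}=\sum_lE_lx_l$, where

$$x_l=\widetilde u_l+M_l'(\widetilde u_l)^{-1}Q_l(u^{n+1}-u^n)\ge\widetilde u_l.$$

At $x_l$, the tangent to $\beta$ taken at $v^n$ lies above the one taken at $\widetilde u_l$. Hence $M_l'(v^n)(x_l-v^{n+1})\ge Q_ld$, with $d=u^{n+1}-v^{n+1}$. It follows that $d\ge Td$, where $T=\sum_lE_lM_l'(v^n)^{-1}Q_l\ge0$. Since $F'(v^n)\mathbf 1>0$, we have $T\mathbf 1<\mathbf 1$, and so $d\ge0$. □

## 3 The front recursion

Given $R>0$, define $y_i^n$ for $i\ge1$ and $n\ge0$ by

$$y_i^0=R,\qquad y_i^{n+1}=\min\big(R,(\theta S_i^n-1)_+\big),\qquad S_i^n=\sum_{j=1}^iy_j^n.\tag{9}$$

This is (6) with a cut-off at both ends. In Section 4, $y_i^n$ will measure the dryness of cell $i$ at iteration $n$, on a logarithmic scale.

The recursion preserves order, and $y_i^n$ is nondecreasing in $i$ and nonincreasing in $n$. The front lies between the finite numbers

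$$X_n=\#\{i:y_i^n=0\}\qquad\text{and}\qquad Z_n=\#\{i:y_i^n<R\}.$$

**Proposition 3** *There is $\sigma(R)\in(0,\infty)$ such that, with $W=1+\max(1,R)/\theta$,*

$$X_n\le n/\sigma(R)\le Z_n\le X_n+W,\qquad n\ge0.\tag{10}$$

*The function $\sigma$ is continuous and nondecreasing, and*

$$\left\lfloor\frac{\log(1+R/m)-\log(1+R/m^2)}{\log(1/\theta)}\right\rfloor\le\sigma(R)\le\left\lceil\frac{\log(1+R/m)}{\log(1/\theta)}\right\rceil.\tag{11}$$

*Proof* If $y_{i-1}^{n+1}$ and $y_i^{n+1}$ both lie in $(0,R)$, then

$$y_i^{n+1}-y_{i-1}^{n+1}=\theta y_i^n\ge\theta y_i^{n+1},\tag{12}$$

so $y_{i-1}^{n+1}\le y_i^{n+1}/m$. Summing a geometric series, we get $\theta S_i^n\le y_i^n$ for all $n$ and all $i\le Z_n$. Now $y_i^{n+1}>0$ requires $\theta S_i^n>1$, and therefore $y_i^n\ge\min(1,R)$. Each increment in (12) is thus at least $\theta\min(1,R)$, which proves $Z_n-X_n\le W$.

The recursion commutes with the shift that inserts a leading zero, and $R\,1_{i>Z_n}\le y_i^n\le R\,1_{i>X_n}$. Hence $X_{n+l}\ge X_n+X_l$ and $Z_{n+l}\le Z_n+Z_l$. By Fekete's lemma, $X_n/n$ and $Z_n/n$ converge to their supremum and infimum respectively. The limits coincide, and we call the common value $1/\sigma(R)$.

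We have $y_1^n=((R+m)\theta^n-m)_+$. Once this vanishes, $X_n\ge1$. As long as it is at least $R/m$, induction gives $y_2^n=R$, so $Z_n\le1$. This proves (11) and the finiteness of $\sigma$.

The quantities $y_i^n/R$ obey (9) with $R$ replaced by $1$ and the offset $1$ replaced by $1/R$. They are thus nondecreasing in $R$, and so is $\sigma$. Finally, $n^{-1}\sum_i(1-y_i^n/R)$ is continuous in $R$ and lies within $W/n$ of $1/\sigma(R)$. Hence $\sigma$ is continuous. □

**Theorem 2 (Dry limit)** *As $R\to\infty$,*

$$\sigma(R)=\sigma_*-\frac{\pi^2(1+\sigma_*)\log(1+\sigma_*)}{2\log^2R}+O\!\left(\frac{\log\log R}{\log^3R}\right).$$

*Proof* Let $V(\lambda)=\lambda^{-1}\log\big((1-e^{-\lambda})/\theta\big)$ and $\lambda_*=\log(1+\sigma_*)$. From (2),

$$V(\lambda_*)=\frac1{\sigma_*},\qquad V'(\lambda_*)=0,\qquad V''(\lambda_*)=-\frac{1+\sigma_*}{\sigma_*^2\lambda_*}.$$

Apply the implicit function theorem to $\omega^{-1}\operatorname{Im}V(\mu+\mathrm i\omega)$, which is even in $\omega$. For small $\omega>0$, it provides $\mu=\lambda_*+O(\omega^2)$ such that $s=V(\mu+\mathrm i\omega)$ is real, and

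$$\frac1s=\sigma_*-\frac{1+\sigma_*}{2\lambda_*}\,\omega^2+O(\omega^3).\tag{13}$$

The function $\varphi(\xi)=e^{\mu\xi}\sin\omega\xi$ satisfies $\theta\sum_{j\ge0}\varphi(\xi-j)=\varphi(\xi-s)$. Using this identity also for the tail of the sum, we find, for $\xi\ge0$,

$$\theta\sum_{0\le j\le\xi}\varphi(\xi-j)=\varphi(\xi-s)+d(\xi),\qquad c_0\omega\le d(\xi)\le1.\tag{14}$$

Here $d(\xi)=-\varphi(\xi-\lfloor\xi\rfloor-1-s)$, and $c_0>0$ depends only on $m$. Put $\ell=\pi/\omega$. For $f\ge0$ vanishing on $(-\infty,0]$, write

$$\mathcal Tf(\xi)=\min\Big(R,\Big(\theta\sum_{j\ge0}f(\xi-j)-1\Big)_+\Big).$$

Suppose first that $R\ge e^{\mu\ell}/(c_0\omega)$. Let $f=\varphi/(c_0\omega)$ on $[0,\ell]$ and $f=0$ elsewhere. Then $f\le R$, and $f\ge\varphi/(c_0\omega)$ on $[0,2\ell]$. By (14), $\mathcal Tf(\xi)\ge f(\xi-s)$ for $s<\xi<\ell+s$, and for other $\xi$ the right side vanishes. Induction gives $y_i^n\ge f(i-ns)$. Hence $X_n\le ns$ and $\sigma(R)\ge1/s$.

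Suppose next that $R\le e^{\mu(\ell-s-1)}\sin\omega$. Let $f=\varphi$ on $[0,\ell-s-1]$, with $f=0$ to the left and $f=R$ to the right. Then $f\le\varphi$ on $[0,\ell-1]$. On that interval, (14) gives $\mathcal Tf(\xi)\le\varphi(\xi-s)_+=f(\xi-s)$. Elsewhere the inequality $\mathcal Tf(\xi)\le f(\xi-s)$ is trivial. Induction gives $y_i^n\le f(i+\ell-ns)$. Hence $X_n\ge ns-\ell-1$ and $\sigma(R)\le1/s$.

For large $R$, the first case applies with $\omega=\pi\lambda_*/(\log R-2\log\log R)$, and the second with $\omega=\pi\lambda_*/(\log R+2\log\log R)$. We conclude by (13). □

Accordingly, we set $\sigma(\infty)=\sigma_*$.

## 4 The porous medium test case

Fix $\tau,q>0$, and let $\beta(t)=t^{1/m}$ and $h=1/N$. We take the test problem of [2] in cell-centered form:

$$\begin{cases}\beta(u_i)-\beta(u_{ini})=\tau h^{-2}(u_{i-1}-2u_i+u_{i+1}),&1\le i\le N,\\ u_0=u_1+qh,\quad u_{N+1}=u_N.\end{cases}\tag{15}$$

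The constant $u_{ini}>0$ also serves as the initial guess. Let

$$p=\frac{2m}{m-1},\qquad x_f=\left(\frac qp\big(\tau p(p-1)\big)^{1/\theta}\right)^{1/(p-1)},\qquad N_f=x_fN.$$

The solution of the continuous problem with zero initial data is a multiple of $(x_f-x)_+^p$, so $x_f$ is the position of the front.

The Jacobi-Newton method uses the single splitting $P=\operatorname{diag}A$. By [2, Proposition 3], its iterates are $u^{n+1}=\mathcal N(\widetilde u^n)$, where $\widetilde u^n=M^{-1}(Qu^n+r)$ is a subsolution with $\widetilde u^n\ge u^n$.

Choose tolerances with $\eta_h\to0$ and $\eta_h/h^p\to\infty$, for instance $\eta_h=h^2$. Let $n_{\rm N}$ and $n_{\rm JN}$ be the numbers of Newton and Jacobi-Newton iterations needed to bring the $l_\infty$ error below $\eta_h$.

**Theorem 3 (Cost per cell)** *Assume that $x_f<1$ and that, as $h\to0$,*

$$\frac{\log u_{ini}}{\log h}\to a\in(p,\infty],\qquad h\log\log\frac1{u_{ini}}\to0.$$

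*Then*

$$\frac{n_{\rm N}}{N_f}\to\sigma(R),\qquad\text{where }R=\frac{a-p}{p-1}.$$

*Moreover, $\limsup n_{\rm JN}/N_f\le1$. If $m>2$ and $a>3m/(m-2)$, then $n_{\rm JN}/N_f\to1$.*

For the proof we substitute $u=(h^2/\tau)^{1/\theta}v$. The system becomes

$$\beta(v_i)-\beta(\varepsilon)=g_{i-1}-g_i,\qquad1\le i\le N,\tag{16}$$

with the fluxes $g_i=v_i-v_{i+1}$ for $0<i<N$, $g_N=0$, and $g_0=J:=q\tau^{1/\theta}N^{p-1}$. The initial guess is the constant $\varepsilon$, and $\log(1/\varepsilon)/\log J\to R$. The scaled tolerance tends to infinity and is $o(NJ)$.

From now on, $A$, $r$ and $\mathcal N$ refer to (16), and $v^*$, $g^*$ denote its solution and fluxes. We fix $\delta\in(0,1/2)$ with $(1+\delta)x_f<1$, put $K=\lfloor(1-\delta)N_f\rfloor$, and take $N$ large.

**Lemma 2** *There are $c\in(0,1]$ and $C>0$, independent of $N$, such that:*

*(i) $v^*$ is nonincreasing, $v_1^*\le2NJ$, $v_{K+1}^*\ge cNJ$, and $cJ\le g_i^*\le J$ for $0\le i\le K$.*

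*(ii) $v_i^*\le C$ for $i\ge(1+\delta)N_f$.*

*(iii) Given $B>0$, the following holds for large $N$. If $i\le K$, $z\ge J/B$ and $0\le w\le\min(z+BJ,\,v_i^*-v_{K+1}^*)$, then $z^{-\theta}w\le\beta(v_i^*)$.*

*Proof* Since $v^*\ge\varepsilon$, the fluxes decrease from $J$ to $0$. Let $\gamma=(p(p-1))^{-1/\theta}$, so that $p\gamma N_f^{p-1}=J$. Set

$$\phi_i^\pm=\gamma_\pm\big((1\pm\delta/2)N_f-i\big)_+^p,$$

with constants $\gamma_+<\gamma<\gamma_-$ so close to $\gamma$ that $\phi_0^--\phi_1^-\le J\le\phi_0^+-\phi_1^+$ for large $N$.

Because $p-2=p/m$, the ratio of the second difference of $\phi^\pm$ to $\beta(\phi^\pm)$ tends to $(\gamma_\pm/\gamma)^\theta$ as $\phi^\pm\to\infty$. Where $\phi^\pm$ is bounded, so is its second difference. Hence, for a large constant $C$, the vector $\phi^++C$ is a supersolution and $(\phi^--C)_+$ is a subsolution. This gives (ii) and the bound on $v_{K+1}^*$. The rest of (i) follows from $v_1^*\le NJ+C$ and $v_{K+1}^*\le Ng_K^*+C$.

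For (iii), write

$$z^{-\theta}w/\beta(v_i^*)=(w/z)^\theta\,(w/v_i^*)^{1/m}.$$

If $z\ge\sqrt NJ$, the first factor is at most $1+B/\sqrt N$, and the second is at most $(1-c/2)^{1/m}$. Otherwise the first is at most $1+B^2$, and the second is at most $((\sqrt N+B)/(cN))^{1/m}$. In both cases the product is below one for large $N$. □

**Lemma 3** *If $z\ge\varepsilon$ is a subsolution and $v=\mathcal N(z)$, then*

$$v_i\le\varepsilon+J\,mz_i^\theta\prod_{j<i}\min(1,mz_j^\theta).$$

*Proof* By concavity, the fluxes of $v$ satisfy

$$g_{i-1}-g_i=\beta(z_i)+\beta'(z_i)(v_i-z_i)-\beta(\varepsilon)\ge\beta'(z_i)(v_i-\varepsilon)\ge0.$$

As $g_N=0$, they are nonnegative, and so $v_i-\varepsilon\le mz_i^\theta g_{i-1}$. We also have $g_i\le v_i-\varepsilon$. Thus $g_i\le\min(1,mz_i^\theta)\,g_{i-1}$, and the claim follows. □

*Proof of Theorem 3*

**Step 1: Lower bound for Newton's method.** Let $y_i^n$ solve (9) with a parameter $R'\in(0,R)$, and put $b=\log(2m^{1/\theta}J)$. For large $N$ we have $2m^{1/\theta}\varepsilon\le e^{-bR'}$. We claim that

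$$m^{1/\theta}v_i^n\le e^{-by_i^n}\quad\text{whenever }y_i^n>0.$$

This holds for $n=0$. If $y_i^{n+1}>0$, then $y_i^n>0$, and Lemma 3 with the induction hypothesis gives

$$m^{1/\theta}v_i^{n+1}\le\tfrac12e^{-bR'}+\tfrac12e^{-b(\theta S_i^n-1)}\le e^{-by_i^{n+1}}.$$

For $n\le K\sigma(R')$ we have $X_n\le K$ by (10), and hence $v_{K+1}^n\le1$. Since $v_{K+1}^*\ge cNJ$, the tolerance is not met. Therefore $n_{\rm N}\ge K\sigma(R')$.

**Step 2: Advance of Newton's iterates.** Suppose $R<\infty$. Now let $y_i^n$ solve (9) with a parameter $R'>R$, and put $b=\zeta\log J$ with $R/R'<\zeta<1$. Then $\varepsilon\ge e^{-bR'}$ for large $N$, and $Je^{-b}\to\infty$.

Set $X_{-1}=0$. By (10), there is an integer $D$, independent of $N$, such that $Z_{n+1}-X_{n-1}\le D$ for all $n\ge0$. With $\varrho=c/4$, define

$$\alpha_j^{n+1}=\varrho^{(j-X_{n-1})_+}e^{-b\theta S_j^n},\qquad w_i^{n+1}=\sum_{j=i}^K\alpha_j^{n+1}g_j^*.$$

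In particular, $\alpha_0^{n+1}=1$ and $w_i^{n+1}=0$ for $i>K$. Put $w^0=0$. We claim that, as long as $Z_n\le K$,

$$v_i^n\ge w_i^n\quad\text{and}\quad v_i^n\ge e^{-by_i^n},\qquad1\le i\le N.\tag{17}$$

This is true for $n=0$. Assume it for $n$, let $Z_{n+1}\le K$, and write $\alpha=\alpha^{n+1}$, $w=w^{n+1}$. For $i\le K$,

$$(r-Aw)_i=\beta(\varepsilon)+\alpha_{i-1}g_{i-1}^*-\alpha_ig_i^*.\tag{18}$$

We check (3) in two cases.

If $X_{n-1}<i\le K$, then $\alpha_j\le\alpha_{j-1}/2$ for all $j\ge i$. Hence $w_i\le2J\alpha_i=2J\varrho\,\alpha_{i-1}e^{-b\theta y_i^n}$. Taking $z_i=e^{-by_i^n}$, we obtain

$$z_i^{-\theta}w_i\le\tfrac12cJ\alpha_{i-1}\le(\alpha_{i-1}-\alpha_i)g_i^*\le(r-Aw)_i.$$

If $i\le X_{n-1}$, then $n\ge2$ and $\alpha_{i-1}=\alpha_i=1$, so (18) equals $\beta(v_i^*)$. Take $z_i=w_i^n\ge\varrho^DcJ$. Since $\alpha_j^n=\alpha_j=1$ for $j\le X_{n-2}$, we have

$$w_i-z_i\le J\sum_{j>X_{n-2}}\alpha_j\le(D+1)J.$$

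Also $w_i\le v_i^*-v_{K+1}^*$, so Lemma 2(iii) gives (3).

Lemma 1 now yields $v^{n+1}\ge w$. If $y_i^{n+1}=R'$, the second inequality in (17) follows from $v^{n+1}\ge\varepsilon$. Otherwise $i\le Z_{n+1}$ and $\theta S_i^n\le1+y_i^{n+1}$, so

$$v_i^{n+1}\ge\alpha_ig_i^*\ge c\varrho^DJe^{-b}e^{-by_i^{n+1}}\ge e^{-by_i^{n+1}}.$$

This proves (17).

Let $n$ be the last index with $Z_n\le K$. Then $n\le K\sigma(R')$ and $X_{n-2}\ge K-2D$. Consequently $v^n\ge v^*-v_{K-2D}^*$.

**Step 3: Advance of the Jacobi-Newton iterates.** We claim that these iterates satisfy $v^n\ge(v^*-v_{n+1}^*)_+$ for $0\le n\le K$. The case $n=0$ is clear. Assume the claim for some $n<K$, and let $w=(v^*-v_{n+2}^*)_+$. Then $w_i=0$ for $i>n+1$, and $(r-Aw)_i=\beta(v_i^*)$ for $i\le n+1$.

For $i\le n$, take $z_i=v_i^*-v_{n+1}^*\ge cJ$. The Jacobi equation in cell $n+1$ gives $\beta(\widetilde v_{n+1}^n)+2\widetilde v_{n+1}^n\ge g_n^*\ge cJ$, so we may take $z_{n+1}=cJ/3$. For all $i\le n+1$ we then have $z_i\le\widetilde v_i^n$ and $w_i\le\min(z_i+J,\,v_i^*-v_{K+1}^*)$. Lemmas 2(iii) and 1 give $v^{n+1}=\mathcal N(\widetilde v^n)\ge w$.

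**Step 4: The remaining cells.** Steps 2 and 3 both end with an iterate $v\ge v^*-v_l^*$, where $(1-2\delta)N_f\le l\le K+1$. Put $t_0=v_{l-1}^*$. Since $g_{l-1}^*\ge cJ\ge\varepsilon$, we have $v\ge(v^*-t_0)_++\varepsilon$.

Apply Propositions 1 and 2 starting from $v$, with $L=\log(t_0/\varepsilon)$. As levels, take the values of $v^*$ in $(C,t_0]$, followed by $C$. Then (4) is void and $k\le3\delta N_f+2$. After $n$ more iterations the error is at most

$$C+t_0L(1+\sigma_*)^{k-n/\sigma_*}.$$

As $\log(t_0L)=o(N)$, the tolerance is met within $3\delta\sigma_*N_f+o(N)$ more iterations. Thus

$$n_{\rm N}\le K\sigma(R')+3\delta\sigma_*N_f+o(N),\qquad n_{\rm JN}\le K+3\delta\sigma_*N_f+o(N),$$

the first bound holding for every $R'>R$ when $R<\infty$. When $R=\infty$, Theorem 1 with $\eta=C$ gives $n_{\rm N}\le(1+\delta)\sigma_*N_f+o(N)$ directly.

Combine these bounds with Step 1, and let $\delta\to0$ and $R'\to R$. The continuity of $\sigma$ and Theorem 2 yield $n_{\rm N}/N_f\to\sigma(R)$. We also get $\limsup n_{\rm JN}/N_f\le1$.

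**Step 5: Lower bound for Jacobi-Newton.** For $m>2$, the condition $a>3m/(m-2)$ is equivalent to $R>m/(m-2)$. It therefore implies $J\varepsilon^{1-2/m}\to0$.

We claim that $\widetilde v_i^n\le2\varepsilon$ for $i\ge n+2$. This holds for $n=0$, because the first Jacobi step changes only the first cell. If it holds for $n$, Lemma 3 gives $v_i^{n+1}-\varepsilon\le mJ(2\varepsilon)^\theta$ for $i\ge n+2$. For $i\ge n+3$, the Jacobi equation then gives

$$\beta(\widetilde v_i^{n+1})-\beta(\varepsilon)\le2mJ(2\varepsilon)^\theta\le\beta(2\varepsilon)-\beta(\varepsilon),$$

which proves the claim. Hence $v_{K+1}^n\le2\varepsilon$ for $n<K$, and $n_{\rm JN}\ge K$. It remains to let $\delta\to0$. □

*Remark 2* The case $a=\infty$ shows that the coefficient of $k$ in (8) cannot be lowered, even for the three-point Laplacian. Over all matrices satisfying (A₂), it cannot be lowered for Jacobi-Newton either. To see this, duplicate $\beta$, $r$ and the initial guess, and use the matrix

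$$\begin{pmatrix}A+\kappa I&-\kappa I\\-\kappa I&A+\kappa I\end{pmatrix},\qquad\kappa>0.$$

The solution and the standard iterates are duplicated, so $k$ and $L$ do not change. At a duplicated subsolution, the Jacobi correction is $O(1/\kappa)$. Any fixed number of Jacobi-Newton iterates thus tend to the standard ones as $\kappa\to\infty$.

The experiment in [2] uses $m=10$, $q=1$ and $\tau=0.5$, which gives $x_f\approx0.687$. For $N=100$ and $400$ we get $N_f\approx69$ and $275$, while the reported Jacobi-Newton counts are $71$ and $271$. For $N=100$ the initial value is $u_{ini}=h^{30}$. Refining with this exponent gives $R=250/11$, and (11) places the limiting cost of Newton's method between $9$ and $12$ iterations per cell. This is well below $\sigma_*\approx45.9$, which is approached only for extremely dry data.

## 5 Conclusion

Under (A₁)–(A₃), Newton's method and its multi-splitting variants need at most $\sigma_*\sim m\log m$ iterations per wet cell, apart from an additive term that is logarithmic in the accuracy and doubly logarithmic in the initial guess. For the one-dimensional porous medium test with nearly dry data, the fine-mesh cost of Newton's method is the inverse speed of the recursion (9). When $m>2$ and $a>3m/(m-2)$, this number is also the exact factor by which Jacobi preconditioning reduces the iteration count, and its supremum over these initial data is $\sigma_*$. For curved fronts in several dimensions we have obtained only upper bounds, and the exact cost remains open.
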